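# The Price of Not Stabilizing: Tight Bounds for Perturbed SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed SVRG escapes saddle points of a finite sum by occasionally adding a small random vector to the iterate. Its known guarantee degrades with the ratio $\rho'/\rho$ between the Hessian Lipschitz constants of the individual functions and of their average. Ge, Li, Wang and Wang (2019) introduced *stabilization* to avoid this loss. We show that the loss is real, and we determine its size. For $\epsilon\lesssim 1/n$, the best stable tuning of Perturbed SVRG finds an $\epsilon$-second-order stationary point with
$$\tilde\Theta\Big(\frac{\sqrt n}{\epsilon^2}+\min\Big\{\frac{(n\rho'/\rho)^{2/3}}{\epsilon^{1.5}},\ \frac{n}{\epsilon^2},\ \frac1{\epsilon^{2.5}}\Big\}\Big)$$
stochastic gradients. The lower bound holds because mini-batch noise can pin SVRG to a ridge of negative curvature. With stabilization and averaging, SVRG needs only $\tilde O(\sqrt n/\epsilon^2+n/\epsilon^{1.5})$ stochastic gradients. Both upper bounds replace the previous factor $n^{2/3}$ by $\sqrt n$ without changing the gradient estimator.

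## 1 Introduction

A point with small gradient may be a saddle point, so in nonconvex optimization one often asks for an almost positive semidefinite Hessian as well. Gradient descent reaches such a point if it is perturbed from time to time (Jin et al., 2017), at essentially its first-order cost.

For a finite sum $f=\frac1n\sum_i f_i$, SVRG (Johnson and Zhang, 2013) finds a small gradient faster than gradient descent, with $O(n+n^{2/3}/\epsilon^2)$ stochastic gradients (Reddi et al., 2016; Allen-Zhu and Hazan, 2016). Ge et al. (2019) added perturbations to SVRG. Their bound for this algorithm grows quadratically in $\rho'/\rho$, a ratio that is large already for matrix sensing. They removed the polynomial dependence by subtracting the current gradient from the objective during each escape attempt.

Is this stabilization needed by the algorithm, or only by its analysis? We show that the algorithm needs it. For some problem sizes, no stable tuning of Perturbed SVRG beats perturbed full gradient descent, while a stabilized version is faster by a factor $\sqrt n$. We also give an upper bound for Perturbed SVRG that matches the lower bound. Table 1 lists the bounds in terms of
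$$\kappa=\frac{L}{\sqrt{\rho\epsilon}},\qquad R=\frac{\rho'}{\rho},\qquad D=\frac{\sqrt\rho\,\Delta f}{\epsilon^{1.5}},\qquad Q=\min\{(nR)^{2/3},\ n\kappa,\ \kappa^2\}.$$

| Algorithm | Cost divided by $D$ | Curvature subroutine |
|---|---|---|
| Perturbed GD (Jin et al., 2017) | $\tilde O(n\kappa)$ | no |
| Perturbed SVRG (Ge et al., 2019) | $\tilde O((n^{2/3}\kappa+n)(1+R^2/n^{2/3}))$ | no |
| Stabilized SVRG (Ge et al., 2019) | $\tilde O(n^{2/3}\kappa+n)$ | no |
| SSRGD (Li, 2019) | $\tilde O(R^2(\sqrt n\kappa+n))$ | no |
| SNVRG$^+$+Neon2 (Zhou et al., 2018) | $\tilde O(\sqrt n\kappa+n)$ | yes |
| FastCubic (Agarwal et al., 2017) | $\tilde O(n^{3/4}\sqrt\kappa+n)$ | yes |
| **Perturbed SVRG (Theorem 1)** | $\Omega(\sqrt n\kappa+Q)$ | no |
| **Perturbed SVRG (Theorem 2)** | $\tilde O(\sqrt n\kappa+n+Q)$ | no |
| **Stabilized SVRG with averaging (Theorem 3)** | $\tilde O(\sqrt n\kappa+n)$ | no |

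*Table 1: Finding an $\epsilon$-second-order stationary point. The SSRGD theorem is stated in terms of $\rho'$, which gives the factor $R^2$.*

SSRGD and SNVRG obtain the factor $\sqrt n$ from recursive or nested estimators. For the SVRG estimator, this factor was known when the average is convex (see Allen-Zhu, 2018). We show that a Lipschitz Hessian can replace convexity, by building on the analysis of SGD by Fang, Lin and Zhang (2019).

Ziyin et al. (2021, 2023) showed that multiplicative noise can make a saddle point attract SGD. Our trap uses the same effect, but it has to survive variance reduction, repeated perturbations and retuning.

Our lower bound concerns one algorithm, and FastCubic is faster when $n\le\kappa^2$. For oracle lower bounds, see Zhou (2026).

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. The notation $\tilde O$ hides polylogarithmic factors in $n,d,\kappa,R,D$ and the inverse failure probability.

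### 2.2 Finite-Sum Objective and Stationary Points

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting at the origin, where $f(0)-\inf f\le\Delta f$.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $\nabla^2f$ is $\rho$-Lipschitz, and every $\nabla^2f_i$ is $\rho'$-Lipschitz, where $\rho'\ge\rho$.

**Definition 1.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

We assume throughout that $\kappa,D\ge1$.

### 2.3 Perturbed SVRG Algorithm

An *epoch* computes the full gradient at its first point $x_s$, the *snapshot*. It then takes at most $m$ steps
$$x_{t+1}=x_t-\eta v_t,\qquad v_t=\nabla f(x_s)+\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_s)\big),$$
where $I_t$ consists of $b$ independent uniform indices.

A *super epoch* from $\tilde x$ draws $x_0$ uniformly from the ball of radius $\delta$ around $\tilde x$, and runs epochs with snapshot times $s(t)=m\lfloor t/m\rfloor$. It stops at the first $\nu\ge1$ with $\|x_\nu-\tilde x\|\ge\mathscr L$ or $\nu=T_{\max}$. In the first case we say that it *escapes*. It *stalls* if it lowers the objective by less than $\rho\mathscr L^3$. Its *average* is $\bar x=\frac1\nu\sum_{t<\nu}x_t$.

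> **Algorithm 1: Perturbed SVRG** (Ge et al., 2019, Algorithm 4). Repeat from the current point $x$:
> 1. If $\|\nabla f(x)\|\le\mathscr G$, run a super epoch from $x$.
> 2. Otherwise, run one epoch whose length is uniform in $\{1,\dots,m\}$.
> 3. Move to the last iterate.

**Definition 2.** The parameters are *stable* if $\eta\le1/L$ and $b\ge\eta^2L^2m$.

The second condition is natural. For the two functions $x\pm Lx^2/2$, each step multiplies the mean squared distance to the snapshot by at least $1+\eta^2L^2/b$. The analysis of Ge et al. needs the stronger condition $b\ge m^2$. Stability does not restrict $\delta,T_{\max},\mathscr G$ or $\mathscr L$, and the last three may be infinite.

## 3 Our Results: Perturbed SVRG and Stabilized SVRG

### 3.1 Perturbed SVRG

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $\kappa,D\ge C$. Fix any stable parameters and any dimension*
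$$d\ge\big(n\kappa RD(1+\delta\sqrt{\rho/\epsilon})\big)^C.$$
*There is an objective satisfying Assumptions 1 and 2, with initial gap at most $\Delta f$, on which the following holds with probability at least $9/10$. No convex combination of the iterates that Algorithm 1 produces within*
$$c\,(\sqrt n\,\kappa+Q)\,D$$
*stochastic gradients is an $\epsilon$-second-order stationary point.*

The first term follows directly from stability. The content of the theorem is the term $Q$. The same algorithm attains the bound.

**Theorem 2.** *There are stable parameters, with $\mathscr G=\infty$ and $\delta\le\sqrt{\epsilon/\rho}$, for which the following holds with probability at least $1-\zeta$. The average of the first stalled super epoch of Algorithm 1 is an $\epsilon$-second-order stationary point, and it is found within*
$$\tilde O\big((\sqrt n\,\kappa+n+Q)\,D\big)$$
*stochastic gradients.*

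Detecting a stall takes $O(1)$ evaluations of $f$ per super epoch. We charge $n$ for each of them.

For $n\le\kappa^2$ the two theorems match up to logarithmic factors. This is the only range in which $Q$ matters, since otherwise $Q\le\sqrt n\kappa$. For $1\ll n\ll\kappa^2$, the dependence on $R$ has three stages. It is absent up to $R\approx\kappa^{3/2}/n^{1/4}$, then grows as $R^{2/3}$, and finally saturates. If $n\le\kappa$ and $R\ge\sqrt n\kappa^{3/2}$, the cost is that of full gradient descent.

### 3.2 Stabilized SVRG

Our mini-batches are too small to guarantee that individual iterates have small gradients. We therefore stabilize at the average of a stalled super epoch.

> **Algorithm 2: Stabilized SVRG with averaging.** Repeat from the current point $x$:
> 1. Run a super epoch on $f$ from $x$. If it does not stall, move to its last iterate and repeat this step.
> 2. Let $\bar x$ be its average. Run a super epoch from $\bar x$ on $\hat f=f-\langle\nabla f(\bar x),\cdot-\bar x\rangle$.
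> 3. If it escapes, move to its last iterate. Otherwise return $\bar x$.

**Theorem 3.** *There are stable parameters for which, with probability at least $1-\zeta$, Algorithm 2 returns an $\epsilon$-second-order stationary point within*
$$\tilde O\big((\sqrt n\,\kappa+n)D\big)=\tilde O\Big(\frac{\sqrt n\,L\Delta f}{\epsilon^2}+\frac{n\sqrt\rho\,\Delta f}{\epsilon^{1.5}}\Big)$$
*stochastic gradients.*

For example, take $L,\rho,\Delta f$ constant, $n=\epsilon^{-1/2}$ and $\rho'=1/\epsilon$. Perturbed SVRG then needs $\Omega(\epsilon^{-5/2})$ stochastic gradients. The original Stabilized SVRG needs $\tilde O(\epsilon^{-7/3})$, so the separation does not depend on averaging. Algorithm 2 needs $\tilde O(\epsilon^{-9/4})$.

## 4 Overview of Proof Techniques

Replacing $f(x)$ by $\sqrt\rho\,\epsilon^{-3/2}f(\sqrt{\epsilon/\rho}\,x)$, we assume from now on that
$$\epsilon=\rho=1,\qquad L=\kappa,\qquad\rho'=R,\qquad\Delta f=D.$$
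We say that a step takes *time* $\eta$. An epoch takes time at most $\tau=\eta m$, and the algorithm draws $B=b/\eta$ samples per unit time.

### 4.1 Trapping Perturbed SVRG

Consider the gently sloping ridge $f(u,y)\approx-gu-y^2$, with individual functions $f\pm a(u)y^2/2$. The coordinate $u$ moves at constant speed, so we can predict where the snapshots fall and make $a$ vanish there. The snapshot correction then cancels nothing.

Between snapshots, $y$ receives multiplicative noise, which gives $\log|y|$ a drift of order $-a^2/B$. Once $a^2\gg B$, this drift beats the negative curvature and erases every perturbation.

The amplitude $a$ needs a distance of about $\sqrt B/R$ to reach that size. To avoid the trap, the algorithm must take snapshots at least this densely. It then pays about $B+nR/\sqrt B\gtrsim(nR)^{2/3}$ per unit of progress. There are two other ways out. One is $B\gtrsim L^2$, because $a\lesssim L$. The other is to compute a full gradient at every step. These three options are the three terms of $Q$. Stabilization removes the slope that drives the trap. Appendix A gives the proof.

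### 4.2 Decreasing the Function Value

The usual analysis charges the noise of every step against the function value, which leads to $b\ge m^2$. Inside a super epoch, however, $f$ is nearly quadratic. In its convex directions old noise is damped, and in its concave directions noise does not raise the expected value. Fang, Lin and Zhang (2019) used this splitting for SGD, together with the ball test and the averaged output.

For SVRG the noise level depends on the path. We bound the noise by the sum of squared epoch displacements, and we bound that sum by the noise and the decrease in $f$. The two bounds can be combined as soon as $b=\tilde\Omega(m)$ (Appendix B).

### 4.3 Exploiting Negative Curvature

We couple two runs as in Jin et al. (2017), and treat their noise difference as a martingale as in Jin et al. (2021). We show that $R$ enters only through distances to the current snapshot. Appendix B controls the sum of their squares, which yields Theorem 2.

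With stabilization we use two phases, as Ge et al. (2019) do. Coupling produces a window in which the distance from $\tilde x$ grows quickly. A short log-convexity argument then shows that the growth rate can hardly drop afterwards (Appendix C).

## 5 Conclusion

Without stabilization, SVRG pays an additive price of $\tilde\Theta(QD)$ for escaping saddle points, and this can cancel its whole advantage over gradient descent. With stabilization and averaging, the snapshot estimator reaches the rate $\sqrt n/\epsilon^2+n/\epsilon^{1.5}$. Our lower bound assumes fixed, stable parameters. It does not cover adaptive schedules or recursive estimators, and it would be interesting to know whether they pay the same price.

## References

- N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.
- Z. Allen-Zhu. Katyusha X. ICML, 2018.
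- Z. Allen-Zhu, E. Hazan. Variance reduction for faster non-convex optimization. arXiv:1603.05643, 2016.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. arXiv:1902.00247, 2019.
- R. Ge, Z. Li, W. Wang, X. Wang. Stabilized SVRG: simple variance reduction for nonconvex optimization. arXiv:1905.00529, 2019.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning. Journal of the ACM, 2021.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
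- Z. Li. SSRGD: simple stochastic recursive gradient descent for escaping saddle points. arXiv:1904.09265, 2019.
- S. Reddi, A. Hefny, S. Sra, B. Póczos, A. Smola. Stochastic variance reduction for nonconvex optimization. arXiv:1603.06160, 2016.
- J. Tropp. Freedman's inequality for matrix martingales. Electronic Communications in Probability, 2011.
- D. Zhou, P. Xu, Q. Gu. Finding local minima via stochastic nested variance reduction. arXiv:1806.08782, 2018.
- Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
- L. Ziyin, B. Li, J. Simon, M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774, 2021.
- L. Ziyin, B. Li, T. Galanti, M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.

## A Proof of Theorem 1

It suffices to prove the bounds $\Omega(\sqrt nLD)$ and $\Omega(QD)$ separately. Put $P=nLRD(1+\delta)$. The budget allows at most $P$ steps, and we consider only those.

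A quantity is *negligible* if it is at most $P^{O(1)}d^{-\Omega(1)}$. By taking the exponent in the theorem large, we make each such quantity smaller than any prescribed power of $1/P$.

Each instance depends on at most $D$ *active* coordinates. Call a perturbation *typical* if its active part has norm at most $d^{-1/4}$ and its remaining part has squared norm at least $\delta^2-d^{-1/4}$. Each coordinate of a perturbation has second moment $\delta^2/(d+2)$. By Markov's inequality, all perturbations are typical except with negligible probability. The inactive coordinates change only at perturbations. Hence, in a super epoch with a typical perturbation,
$$\|x_t-\tilde x\|^2=\delta^2+\|\text{active part of }x_t-\tilde x\|^2+\text{a negligible error}.\tag{1}$$

We use two scalar functions. For $g\in(0,2]$, let $\phi_g(u)=-gu$ for $u\le D/(4g)$, a region that we call the *slope*. Beyond it, let $\phi_g'$ rise smoothly to zero over an interval of constant length. We can ensure $|\phi_g''|,|\phi_g'''|\le1/2$ and $\phi_g\ge-D/2$.

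Let $\psi(y)=32(\cos(y/4)-1)$. Then $\psi\ge-64$, $|\psi''|\le2$ and $|\psi'''|\le1/2$. Moreover $\psi''<-1$ on $[-1,1]$.

### A.1 Reducing the Range of Parameters

Take $f_i=\phi_g(u)+\psi(y)$ for all $i$. With $g=2$, no point of the slope is stationary in the sense of Definition 1, and leaving the slope takes $\Omega(D/\eta)$ steps. By stability, the cost is at least a constant times
$$(b+n/m)D/\eta\ \ge\ (\tau L^2+n/\tau)D\ \ge\ 2\sqrt nLD.$$
This proves the first bound, and also shows that the cost is $\Omega(BD)$.

If instead $\mathscr G<g\le2$, the algorithm never perturbs on the slope. Then $y$ stays zero, the Hessian has eigenvalue $-2$, and the cost is $\Omega(BD/g^2)$.

Put $g_*=\min\{\mathscr G,1\}$. These instances prove the bound $\Omega(QD)$ unless
$$B\le c_0Qg_*^2,\tag{2}$$
where $c_0$ is a small absolute constant. Assume (2). Since $B\ge1$ and $Q\le L^2$, it gives
$$1/\eta\le P,\qquad g_*^2\ge1/P,\qquad\tau\le B/L^2\le c_0.$$

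For a large absolute constant $C_1$, define
$$r=\frac{C_1\sqrt B}{R},\qquad g_1=\frac{g_*}2,\qquad\ell=\sqrt{(\mathscr L^2-\delta^2)_+},$$
$$m_1=\min\{m,T_{\max}\},\qquad k=\min\Big\{m_1,\ 1+\frac{\ell}{\eta g_1}\Big\}.$$
From (2) and $Q^{3/2}\le nR$ we get
$$\frac{ng_*}{r}\ge\frac{nR}{C_1\sqrt Q}\ge\frac Q{C_1}.\tag{3}$$

### A.2 Sparse Snapshots: The Ridge

Suppose that $k>2$ and $\eta g_1k>8r$. Then $m_1\ge3$ and $\ell>4r$. Also $g_0:=r/(\eta m_1)$ lies between $1/R$ and $g_1/8$.

Choose $g\in[g_0,2g_0]$ such that
$$|\eta gt-\ell|\ge\eta g_0/(4P)\quad\text{for all integers }1\le t\le P.\tag{4}$$
This is possible because each $t$ excludes an interval of length at most $g_0/(2P)$.

**The instance.** The *nominal schedule* consists of consecutive super epochs with $\min\{T_{\max},\lceil\ell/(\eta g)\rceil\}\ge m_1$ steps each. Every one of them splits into at least one *full* epoch of $m_1$ steps, followed by at most one shorter epoch.

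Fix a smooth $a_0:\mathbb R\to[0,1]$ that is supported in $[1/8,7/8]$ and equals one on $[1/5,4/5]$. Put $A=12\sqrt B$ and
$$a(u)=A\sum_s a_0\Big(\frac{u-\eta gs}{\eta gm_1}\Big),$$
where $s$ ranges over the starting steps of the full epochs. Fix a smooth compactly supported $\vartheta$ with $\vartheta(z)=z^2/2$ on $[-1,1]$. Choose signs $\sigma_i=\pm1$ with sum zero, taking one $\sigma_i=0$ if $n$ is odd. Define
$$f_i(u,y)=\phi_g(u)+\psi(y)+\sigma_i\,a(u)\,r^2\vartheta(y/r).$$

The average is $\phi_g+\psi$. Since $\eta gm_1\in[r,2r]$, the last term has second derivatives $O(A)=O(\sqrt{c_0}L)$ and third derivatives $O(A/r)=O(R/C_1)$. Both assumptions hold for small $c_0$ and large $C_1$.

**The schedule is followed.** Stop the process when a perturbation is atypical, when $|y|>d^{-1/4}$, or after $D/(5\eta g^2)$ steps. We claim that until then the algorithm follows the nominal schedule and $u_t-\eta gt$ is negligible.

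Suppose this holds so far. Then $a$ vanishes near the current snapshot, so all $f_i$ have the same gradient there. If $S_t$ is the mean of the sampled signs, the update is
$$u_{t+1}=u_t+\eta g-\eta S_ta'(u_t)y_t^2/2,\qquad y_{t+1}=(1+Z_t)y_t,$$
where $Z_t=\eta\lambda_t-\eta a(u_t)S_t$ and $\lambda_t=-\psi'(y_t)/y_t\in[0,2]$.

The errors in $u$ from this update and from perturbations have a negligible sum. The gradient norm is at most $g+2d^{-1/4}\le\mathscr G$, so each super epoch is followed by another. By (1) and (4), the distance test fires exactly at its nominal step. This proves the claim.

**The noise contracts $y$.** We have $|Z_t|\le1$ and $\mathbb ES_t^2\ge2/(3b)$. On $[-1,1]$ we also have $\sqrt{1+z}\le1+z/2-z^2/12$. Therefore
$$\mathbb E\big[\sqrt{1+Z_t}\mid\text{past}\big]\le\exp\big(\eta-8\eta\,a(u_t)^2/A^2\big).$$

In a full epoch, at least $m_1/3$ steps have relative position in $[1/4,3/4]$, and there $a(u_t)=A$. Bound the exponent by $-7\eta$ at these steps and by $\eta$ at all others. These deterministic bounds sum to at most $-\eta m_1$ over a full epoch, and to at most $\eta m_1$ over any part of an epoch. Each short epoch follows a full one. So their sum over any interval of steps is at most $3\tau\le1$.

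The square root is subadditive, and a perturbation adds at most $(\delta/\sqrt d)^{1/2}$ to $\mathbb E|y|^{1/2}$. Hence
$$\mathbb E\big[|y_t|^{1/2};\ \text{not stopped earlier}\big]\lesssim P\delta^{1/2}d^{-1/4}.$$
By Markov's inequality and a union bound, the probability of stopping because $|y|>d^{-1/4}$ is $O(P^2\delta^{1/2}d^{-1/8})$. This is negligible.

Thus, until the budget runs out or $D/(5\eta g^2)$ steps have passed, all iterates lie in the convex set $\{|y|\le1\}$. There the Hessian has an eigenvalue below $-1$. That many steps require at least $D/(10gr)\ge D/(10r)$ full gradients. By (3), they cost $\Omega(QD)$.

### A.3 Dense Snapshots: A Chain of Saddle Points

Now suppose that $k\le2$ or $\eta g_1k\le8r$. We prove that the cost is $\Omega(nD/(\eta k))$. This is $\Omega(nLD)$ in the first case and $\Omega(ng_*D/r)$ in the second, so it is $\Omega(QD)$ in both.

**The instance.** We use a gated chain in the style of Carmon et al. (2020); see also Du et al. (2017). Let $\chi$ be smooth, even and nondecreasing in $|w|$, with $\chi=0$ for $|w|\le1$ and $\chi=1$ for $|w|\ge2$. With the convention $\chi(w_0)=1$, put
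$$h(w)=\sum_{j=1}^J\chi(w_{j-1})(\cos w_j-1),\qquad f_i(u,z)=\phi_{g_1}(u)+4K^2h(z/K).$$
Here $K$ is a large constant and $J=\lfloor D/(16K^2)\rfloor$. Each term of $h$ involves two adjacent coordinates, so its second and third derivatives have operator norm $O(1)$. The assumptions and the bound on the gap follow.

The estimator is exact. In the coordinates $w=z/K$, a step is
$$w_j\leftarrow w_j+4\eta\big[\chi(w_{j-1})\sin w_j+\chi'(w_j)(1-\cos w_{j+1})\big],\tag{5}$$
with the last term omitted for $j=J$.

No point with $|w_J|<2$ is second-order stationary. To see this, take the first $j$ with $|w_j|<2$. If $|w_j|\ge1$, the two terms in (5) do not have opposite signs, so $\|\nabla f\|\ge4K\sin1>1$. If $|w_j|<1$, then $\partial^2f/\partial z_j^2=-4\cos w_j<-2$.

**The gradient is often small.** Put $\Lambda=10\log P$. We may assume that the active parts of all perturbations have total norm at most $e^{-20\Lambda}$. Let $t_j$ be the first time at which $|w_j|\ge1$, and let $t_0=0$. Induction on $j$ in (5) gives three facts.

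1. Before $t_{j-1}$, only perturbations change $w_j$. After that, a step multiplies it by at most $1+4\eta$ until time $t_j$. So $|w_j|\le e^{-\Lambda}$ until time $t_{j-1}+4\Lambda$.
2. From that time on $\chi(w_{j-1})=1$, by fact 3 for $j-1$. A step then multiplies $|w_j|<1$ by at least $1+3\eta$. So once $|w_j|$ exceeds $e^{-\Lambda}$, it reaches one within time $\Lambda$.
3. After $t_j$, a step multiplies $\big||w_j|-\pi\big|$ by at most $1-\eta$, because $\sin x\ge x/4$ on $[0,2.2]$. So this distance is at most $4e^{-\Lambda}$ from time $t_j+\Lambda$ on.

Call a time *quiet* if it is more than $\Lambda$ away from each of $t_1,\dots,t_J$. At a quiet time,
$$\|\nabla f\|\le g_1+16K\sqrt Je^{-\Lambda}\le\mathscr G.$$
Each interval that is not quiet has length $2\Lambda$ and follows a quiet interval at least as long. Thus $[0,J]$ contains $\Omega(J)$ disjoint quiet intervals of length one. During $[0,J]$, the coordinate $u$ stays on the slope and $|w_J|<1$.

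**Counting full gradients.** An epoch that starts at a quiet time belongs to a super epoch. The coordinate $u$ advances by $\eta g_1$ per step, so by (1) a super epoch has at most $\ell/(\eta g_1)+2$ steps. Such an epoch therefore has at most $2k$ steps. Every epoch takes time at most $c_0$, so $\Omega(1/(\eta k))$ epochs start in each quiet unit interval. The cost is $\Omega(nJ/(\eta k))$, as claimed. ∎

## B Proofs of Decreasing the Function Value

For a large constant $C_0$, let $\iota=\lceil C_0\log(2ndLRD/\zeta)\rceil$. In all remaining sections we use
$$\eta=\frac1L,\quad T=T_{\max}=\lceil\iota^2L\rceil,\quad\mathscr L=\iota^{-5},\quad\delta=e^{-23\iota},\quad m\le\lceil L\rceil,\quad b\ge\iota^{11}m.$$
Put $\mathscr T=\eta T\in[\iota^2,2\iota^2]$, and note that $\tau\le2$. *With high probability* means with failure probability at most $e^{-c\iota}$. For large $C_0$, this survives all the union bounds below.

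For a sequence $z$, define its *epoch variation* by
$$V_t(z)=\sum_{j:\,jm\le t}\max\big\{\|z_k-z_{jm}\|^2:\ s(k)=jm,\ k\le t\big\}.$$
It is nondecreasing in $t$ and satisfies $V_t(z+z')\le2V_t(z)+2V_t(z')$. Also,
$$\sum_{k\le t}\|z_k-z_{s(k)}\|^2\le(m-1)V_t(z),\qquad V_t(z)\le m\sum_{k<t}\|z_{k+1}-z_k\|^2.\tag{6}$$

We call $(\xi_k)$ *noise with levels $\sigma_k$* if $\sigma_k$ is determined by the past and, given the past, $\xi_k$ is the mean of $b$ independent centered vectors of norm at most $\sqrt b\,\sigma_k$. Lemmas 5 and 6 in Appendix E bound the effect of such noise. Their additive errors are at most $e^{-\iota/2}\le\eta\mathscr L^3$, and we absorb them without comment.

**Lemma 1.** *Run a super epoch from $\tilde x$ on $F$, where $F$ is $f$ minus an affine function. With high probability:*

1. *If it escapes, then $F(\tilde x)-F(x_\nu)\ge c\mathscr L^2/\mathscr T$. In particular, it does not stall.*
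2. *If it stalls, then*
$$V_T(x)\lesssim\tau\mathscr L^3,\qquad\|\nabla F(\bar x)\|\lesssim\sqrt{\mathscr L^3/\mathscr T},\qquad F(\bar x)\le F(\tilde x)+C\mathscr L^3.$$

**Proof.** Suppose first that $\eta\|\nabla F(x_0)\|>3\mathscr L$. The first step is an exact gradient step, and it escapes. By smoothness, $F(\tilde x)-F(x_1)\ge\eta\|\nabla F(x_0)\|^2/4\ge\mathscr L^2/\eta$, and we are done.

Otherwise $|F(x_0)-F(\tilde x)|\le\mathscr L^3$. Every step has length at most
$$\eta\|\nabla F(x_{s(k)})\|+\|x_k-x_{s(k)}\|\le7\mathscr L,$$
so $\|x_\nu-\tilde x\|\le8\mathscr L$.

Put $z_t=x_t-x_0$, and let $q(z)$ be the second-order Taylor polynomial of $F(x_0+z)-F(x_0)$. For $t\le\nu$ we have $|F(x_t)-F(x_0)-q(z_t)|\lesssim\mathscr L^3$. For $k<\nu$,
$$z_{k+1}=z_k-\eta(\nabla q(z_k)+e_k+\xi_k),$$
where $\|e_k\|\le\beta:=2\mathscr L^2$ and $\xi_k$ is noise with levels $\sigma_k=2L\|z_k-z_{s(k)}\|/\sqrt b$. Set $e_k,\xi_k,\sigma_k$ to zero for $k\ge\nu$.

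Fix $1\le t\le\nu$, and write $V_t=V_t(z)$. Define
$$W_t=\mathscr L^3+\iota^{-8}V_t/\tau,\qquad N_t=\eta^2\sum_{k<t}\sigma_k^2.$$
We have $\eta\max_{k<t}\sigma_k^2\le4(m/b)V_t/\tau$, and (6) gives $N_t\le4(m/b)V_t$. So each of
$$\mathscr T\beta^2,\qquad\iota^3\eta\max_{k<t}\sigma_k^2,\qquad\iota^2N_t/\tau,\qquad\iota^2N_t/(\eta t)$$
is $O(W_t)$. For any sequence $u$ driven by projections of $e$ and $\xi$ as in Lemma 6, that lemma gives
$$\frac{\|u_t\|^2}{\eta t}+\frac{V_t(u)}\tau+\frac{\langle u_t,(I-M)u_t\rangle}\eta\lesssim W_t.\tag{7}$$

Split $z=z^++z^-$ and $q=q_++q_-$ along the positive and nonpositive eigenspaces of $\nabla^2q$.

*Convex part.* Write $z^+=p+u$. Here $p$ is gradient descent on $q_+$ from zero, and $u$ satisfies (7) with $M=I-\eta\nabla^2q_+$. Put
$$E_t^+=-q_+(p_t)\ge\frac\eta2\sum_{k<t}\|\nabla q_+(p_k)\|^2.$$
The gradient norms along $p$ do not increase, so $\|\nabla q_+(p_t)\|^2\le2E_t^+/(\eta t)$. Expanding $q_+$ around $p_t$ and using (7),
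$$q_+(z_t^+)\le-E_t^++C\sqrt{E_t^+W_t}+CW_t\le-E_t^+/2+CW_t.$$
By Cauchy–Schwarz and (6), $\|p_t\|^2/\mathscr T+V_t(p)/\tau\lesssim E_t^+$.

*Concave part.* Put $h_k=\nabla q_-(z_k^-)$ and $E_t^-=\eta\sum_{k<t}\|h_k\|^2$. Concavity gives
$$q_-(z_t^-)\le-E_t^--\eta\sum_{k<t}\langle h_k,e_k+\xi_k\rangle\le-E_t^-/2+CW_t.$$
For the last step, use Cauchy–Schwarz for $e_k$ and Lemma 5 with $K_k=\eta h_k^\top$ for $\xi_k$. Also $z^-_t=p'_t+u'_t$, where $p'_t=-\eta\sum_{k<t}h_k$ and $u'$ satisfies (7) with $M=I$. As before, $\|p'_t\|^2/\mathscr T+V_t(p')/\tau\lesssim E_t^-$.

*Combining the parts.* With $E_t=E_t^++E_t^-$, we have shown
$$q(z_t)\le-E_t/2+CW_t,\qquad\|z_t\|^2/\mathscr T+V_t/\tau\lesssim E_t+W_t.$$
The second bound and the definition of $W_t$ give $W_t\lesssim\mathscr L^3+\iota^{-8}E_t$. Therefore
$$E_t+W_t+\|z_t\|^2/\mathscr T+V_t/\tau\le C\big(F(\tilde x)-F(x_t)\big)+C'\mathscr L^3.\tag{8}$$
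Since $\mathscr L\mathscr T\le2\iota^{-3}$, taking $t=\nu$ proves the first claim.

Now suppose the run stalls, so that $\nu=T$. By (8) and monotonicity, $E_t$, $W_t$ and $V_t/\tau$ are $O(\mathscr L^3)$ for all $t\le T$. Hence so is $\|z_t\|^2/\mathscr T$. With $\bar z=\bar x-x_0$, summing the updates gives
$$\nabla q(\bar z)=-\frac1{\mathscr T}\Big(z_T+\eta\sum_{k<T}(e_k+\xi_k)\Big).$$
By (7) with $M=I$, this has norm $O(\sqrt{\mathscr L^3/\mathscr T})$. It differs from $\nabla F(\bar x)$ by $O(\mathscr L^2)$, which is smaller.

Finally, Jensen's inequality gives $q_+(\bar z^+)\le C\mathscr L^3$. Concavity gives
$$q_-(\bar z^-)\le\frac1T\sum_{k<T}\big(q_-(z_k^-)+\langle h_k,\bar z-z_k\rangle\big)\le C\mathscr L^3+2\sqrt{E_T/\mathscr T}\,\max_k\|z_k\|\le C'\mathscr L^3.$$
This bounds $F(\bar x)$. ∎

## C Proofs of Exploiting Negative Curvature

Let $H=\nabla^2f(\tilde x)$ have smallest eigenvalue $-\gamma\le-1/2$, with unit eigenvector $\mathbf e$. Put
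$$\alpha=1+\eta\gamma,\qquad M=(I-\eta H)/\alpha,\qquad T'=\lceil\iota^2/(2\eta\gamma)\rceil.$$
Then $0\preceq M\preceq I$, $M\mathbf e=\mathbf e$, $\alpha\ge2^{\eta\gamma}$ and $T'\le\min\{T,\iota^2/(\eta\gamma)\}$.

Consider two SVRG runs $x,x'$ on $F$ with the same mini-batches, and put $w=x-x'$. Suppose that numbers $c_k\in[0,2L]$, determined by the past, satisfy for every $i$ and for $s=s(k)$
$$\|\nabla f_i(x_k)-\nabla f_i(x_k')-\nabla f_i(x_s)+\nabla f_i(x_s')\|\le L\|w_k-w_s\|+c_k\|w_s\|.\tag{9}$$
One valid choice is
$$c_k=\min\big\{2L,\ R\max(\|x_k-x_s\|,\|x_k'-x_s'\|)\big\}.\tag{10}$$
Indeed, let $A_k=\int_0^1\nabla^2f_i(x_k'+\theta w_k)\,d\theta$. The vector in (9) equals $A_k(w_k-w_s)+(A_k-A_s)w_s$.

**Lemma 2.** *With high probability, the following holds for every $t\le T'$. If both runs are within $\mathscr L$ of $\tilde x$ before step $t$, and*
$$\frac{\eta^2}b\sum_{k<t}c_k^2\le\iota^{-8},\tag{11}$$
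*then $\|\alpha^{-t}w_t-M^tw_0\|\le\iota^{-2}\|w_0\|$.*

**Proof.** The case $w_0=0$ is trivial. Otherwise put $\hat w_k=\alpha^{-k}w_k/\|w_0\|$ and $u_k=\hat w_k-M^k\hat w_0$. As long as both runs are in the ball and $\|\hat w_k\|\le2$,
$$u_{k+1}=Mu_k-\eta(e_k+\xi_k),\qquad\|e_k\|\le2\mathscr L.$$
Here $e_k$ comes from the change of the Hessian, and $\xi_k$ is noise. Set both to zero from the first violation on. By (9) and $1-\alpha^{-m}\le\min\{1,\tau\gamma\}$, the levels satisfy
$$\sqrt b\,\sigma_k\lesssim L\|\hat w_k-\hat w_{s(k)}\|+L\min\{1,\tau\gamma\}+c_k.$$

Use induction on $t$, so that there is no violation before $t$. Since $T'\min\{1,\tau\gamma\}^2\le\iota^2m$, (6) and (11) give
$$N_t\lesssim(m/b)\big(V_t(\hat w)+\iota^2\big)+\iota^{-8}.$$
In an eigenbasis of $M$, each coordinate of $M^k\hat w_0$ keeps its sign and does not grow in size. This sequence therefore has epoch variation at most one. By Lemma 6(b), $V_t(\hat w)\lesssim1+\iota^2N_t$. Hence $N_t\lesssim\iota^{-8}$.

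Lemma 6(a) now gives $\|u_t\|\lesssim\mathscr L\mathscr T+\iota^{-3}\lesssim\iota^{-3}$. This proves the claim at $t$, and also that $\|\hat w_t\|\le2$. ∎

**The coupling.** Draw $x_0,x_0'$ uniformly from the perturbation ball, with a common component orthogonal to $\mathbf e$ and conditionally independent components along $\mathbf e$. Given the common component and the mini-batches, the two runs are independent and identically distributed. By Jensen's inequality, any event $\mathcal E$ concerning one run satisfies
$$\Pr(\mathcal E)^2\le\Pr(\mathcal E\text{ holds for both runs}).$$
So it suffices to show that, with high probability, the two runs do not both fail.

The reciprocal length of the chord through $x_0$ in direction $\mathbf e$ has mean $\mathrm{Vol}(\mathbb B^{d-1}_\delta)/\mathrm{Vol}(\mathbb B^d_\delta)\le\sqrt d/\delta$. Hence $\|w_0\|\ge\delta e^{-\iota}$ with high probability. If neither run escapes and (11) holds at $T'$, Lemma 2 then gives
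$$\|w_{T'}\|\ge\tfrac12\,2^{\iota^2/2}e^{-24\iota}>2\mathscr L,\tag{12}$$
which is a contradiction.

### C.1 Perturbed SVRG

**Lemma 3.** *Suppose that $\gamma\ge1/2$ and*
$$b\ge\iota^{11}\big(m+\min\{L,\ m(m-1)R^2/L^3\}\big).\tag{13}$$
*Then, with high probability, a super epoch on $f$ from $\tilde x$ does not stall.*

**Proof.** Suppose both coupled runs stall. By Lemma 1, neither escapes and both have $V_T\lesssim\tau$. By (6) and (10),
$$\frac{\eta^2}b\sum_{k<T}c_k^2\lesssim\frac1b\min\{T,\ \eta^2R^2(m-1)\tau\}\lesssim\iota^{-9}.$$
So (11) holds, and (12) is a contradiction. ∎

### C.2 Stabilized SVRG

**Lemma 4.** *Suppose that $\gamma\ge1/2$ and $\nabla F(\tilde x)=0$. Then, with high probability, a super epoch on $F$ from $\tilde x$ escapes.*

**Proof.** Suppose neither coupled run escapes. If $\tau\gamma\ge1$, then $T'\le\iota^2m$. In that case $c_k\le2L$ already implies (11), and (12) is a contradiction.

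So assume $\tau\gamma<1$. Let $p$ be the least multiple of $m$ with $\eta\gamma p\ge1$. Then $2\le\alpha^p\le e^2$ and $63\iota p\le T'$.

The constant sequence $\tilde x$ is an SVRG run on $F$. When a run is compared with it, (9) holds with $c_k=0$. Put $y_j=\alpha^{-jp}(x_{jp}-\tilde x)$. Applying Lemma 2 from each snapshot $jp$, conditionally on the past, gives
$$\|y_{j+1}-M^py_j\|\le\iota^{-2}\|y_j\|\qquad(j<63\iota).\tag{14}$$
The same holds for the second run.

*Phase 1: some window has fast growth.* The comparison with $\tilde x$, started at step zero, also gives $\|x_t-\tilde x\|\le2\alpha^t\delta\le2e^{-\iota}$ for $t\le11\iota p$, and likewise for $x'$. For the pair $(x,x')$, the choice (10) thus has $c_k\le4Re^{-\iota}$, and (11) holds up to step $11\iota p$.

By Lemma 2, $\|y_{11\iota}-y'_{11\iota}\|\ge\delta e^{-\iota}/2$. One run, say the first, therefore has
$$\|y_{11\iota}\|\ge\delta e^{-\iota}/4>0.9^{11\iota}\|y_0\|.$$
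By (14), its earlier $y_j$ are nonzero. So the ratio $\varrho_j=\|y_{j+1}\|/\|y_j\|$ is at least $0.9$ for some $j<11\iota$.

*Phase 2: fast growth persists.* Use (14) twice, together with the symmetry of $M$:
$$\|y_{j+1}\|^2\le\langle M^py_{j+1},y_j\rangle+\iota^{-2}\|y_j\|\|y_{j+1}\|\le\|y_{j+2}\|\|y_j\|+2\iota^{-2}\|y_j\|\|y_{j+1}\|.$$
This says that $\varrho_{j+1}\ge\varrho_j-2\iota^{-2}$. Hence $\varrho_j\ge0.8$ for $11\iota\le j<63\iota$, and
$$\|x_{63\iota p}-\tilde x\|\ge2^{11\iota}\cdot1.6^{52\iota}\cdot e^{-24\iota}/4>1.$$
This contradicts the assumption that the run does not escape. ∎

## D Proof of Theorems 2 and 3

A super epoch costs $O(Tb+n(T/m+1))=\tilde O(Lb+nL/m)$. Condition on the events of Lemmas 1, 3 and 4, wherever they apply, during the first $D/\mathscr L^3+1=\tilde O(D)$ rounds. The total failure probability is at most $\zeta$.

**Proof of Theorem 2.** Since $\mathscr G=\infty$, every round is a super epoch. Take the least $b$ that satisfies (13). A round that does not stall lowers $f$ by $\mathscr L^3$, so one of these rounds stalls.

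For that round, Lemma 3 gives $\lambda_{\min}(\nabla^2f(\tilde x))>-1/2$. Hence $\lambda_{\min}(\nabla^2f(\bar x))\ge-1/2-\mathscr L\ge-1$. Lemma 1 gives $\|\nabla f(\bar x)\|\le1$.

It remains to take the best of three epoch lengths. In the last row we use $\lceil a\rceil(\lceil a\rceil-1)\le2a^2$.

| $m$ | Cost of a super epoch |
|---|---|
| $1$ | $\tilde O(nL)$ |
| $\lceil\min\{\sqrt n,L\}\rceil$ | $\tilde O(\sqrt nL+n+L^2)$ |
| $\lceil\min\{\sqrt n,\ L,\ Ln^{1/3}R^{-2/3}\}\rceil$ | $\tilde O(\sqrt nL+n+(nR)^{2/3})$ |

The smallest of these costs is $\tilde O(\sqrt nL+n+Q)$. ∎

**Proof of Theorem 3.** Take $m=\lceil\min\{\sqrt n,L\}\rceil$ and $b=\iota^{11}m$. A round then costs $\tilde O(\sqrt nL+n)$.

Suppose that a round starts at $x$, its first super epoch stalls, and its second escapes at $x_\nu$. Since $\nabla\hat f(\bar x)=0$, the proof of Lemma 1 gives $\|x_\nu-\bar x\|\le8\mathscr L$. Applying Lemma 1 to both super epochs,
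$$\begin{aligned}f(x_\nu)-f(x)&=\big(f(\bar x)-f(x)\big)+\big(\hat f(x_\nu)-\hat f(\bar x)\big)+\langle\nabla f(\bar x),x_\nu-\bar x\rangle\\&\le C\mathscr L^3-c\mathscr L^2/\mathscr T+C\mathscr L\sqrt{\mathscr L^3/\mathscr T}\ \le\ -\mathscr L^3.\end{aligned}$$
Thus every round that does not return lowers $f$ by $\mathscr L^3$, and the algorithm returns within $\tilde O(D)$ rounds. The returned point has gradient norm at most one by Lemma 1. Its smallest Hessian eigenvalue exceeds $-1/2$ by Lemma 4. ∎

## E Tools

We use the vector case of Freedman's inequality (Tropp, 2011, Corollary 1.3). Let $Y$ be a martingale in $\mathbb R^d$ starting at zero. Suppose that its increments have norm at most $a$ and that their conditional second moments sum to at most $v$. Then
$$\Pr(\|Y\|\ge t)\le(d+1)\exp\Big(\frac{-t^2/2}{v+at/3}\Big).$$

**Lemma 5.** *Let $\xi_k$ be noise with levels $\sigma_k$, and let $K_k$ be matrices with at most $d$ rows, determined by the past. If $S=\sum_k\|K_k\|^2\sigma_k^2\le e^\iota$ almost surely, then with high probability*
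$$\Big\|\sum_kK_k\xi_k\Big\|^2\le\iota^2S+e^{-\iota}.$$

**Proof.** For each power of two $v\in[e^{-2\iota},2e^\iota]$, stop the sum just before the partial sums of $S$ exceed $v$. Reveal the samples one at a time, and apply Freedman's inequality with $a=\sqrt v$ and $t=\iota\sqrt{v/2}$. Take a union bound over these $O(\iota)$ values. Finally, use the least $v\ge\max\{S,e^{-2\iota}\}$. ∎

In all our applications $\sigma_k\lesssim L$, $\|K_k\|\lesssim1$, and there are at most $T$ terms. So the condition on $S$ holds.

**Lemma 6.** *Fix $0\preceq M\preceq I$. Let $u_0=0$ and $u_{k+1}=Mu_k-\eta(e_k+\xi_k)$, where $\|e_k\|\le\beta$ and $\xi_k$ is noise with levels $\sigma_k\lesssim L$. Put $N_t=\eta^2\sum_{k<t}\sigma_k^2$. With high probability, for all $t\le T$ and up to additive errors $e^{-\iota/2}$:*

- *(a)* $\|u_t\|^2\lesssim(\beta\eta t)^2+\iota^2N_t$;
- *(b)* $V_t(u)\lesssim\tau\mathscr T\beta^2+\iota^2N_t$;
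- *(c)* $\eta^{-1}\langle u_t,(I-M)u_t\rangle\lesssim\mathscr T\beta^2+\iota^3\eta\max_{k<t}\sigma_k^2$.

**Proof.** We have $u_t=-\eta\sum_{k<t}M^{t-1-k}(e_k+\xi_k)$. We bound the contributions of $e$ and $\xi$ separately.

Part (a) follows from $\|M\|\le1$ and Lemma 5.

For (c), use $\|(I-M)^{1/2}M^j\|\le(2j+1)^{-1/2}$. The contribution of $e$ to $\|(I-M)^{1/2}u_t\|$ is $O(\eta\beta\sqrt T)$. By Lemma 5, the squared contribution of $\xi$ is $O(\iota^2\eta^2\log(2T)\max_k\sigma_k^2)$.

For (b), first consider $e$. In an eigendirection with eigenvalue $\mu$, the increments of $u$ are the convolution of $e$ with a kernel of $\ell_1$ norm at most $\eta\big(1+(1-\mu)\sum_{j<T}\mu^j\big)\le2\eta$. By Young's inequality, their squared norms sum to at most $4\eta^2T\beta^2$. Then (6) bounds the epoch variation by $4\tau\mathscr T\beta^2$.

Now consider $\xi$. Let $t'\le t$ and $s=s(t')$. The coefficient of $\xi_k$ in $u_{t'}-u_s$ always has norm at most $\eta$. For $k<s$, its norm is
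$$\eta\|(M^{t'-s}-I)M^{s-1-k}\|\le\eta m/(s-k).$$
So if $k$ lies $h\ge0$ epochs before $t'$, the norm is at most $3\eta/(h+1)$. Apply Lemma 5 for every $t'$, take the maximum in each epoch, and sum over the epochs. Since $\sum_h(h+1)^{-2}<2$, the result is $O(\iota^2N_t)$. ∎
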